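# Fair Attribution in Expectation for Arbitrary Monotone Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

A buyer procures goods from agents with known costs and must divide her budget in proportion to their Shapley values. Balkanski and Singer showed that this requirement loses a factor of three for submodular utilities, and that it can destroy all value when two agents are complements. We show that in their randomized model, where fairness and individual rationality hold in expectation, there is a guarantee for every monotone utility and any number of budgets over disjoint groups. For each fixed $t<1/2$, a fair lottery obtains a constant fraction of the value of keeping each agent of the optimal solution with probability $t$. This fails for $t=1/2$. The guarantee is an explicit function of these random-subset values. It is always optimal within a factor of two, and exactly optimal when the values are convex in $t$.

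Among classes of monotone utilities closed under restriction, renaming and averaging, we characterize those with a bounded price of fairness, both for lotteries and for deterministic solutions with one budget. We also show that the single-budget price for general, possibly non-monotone, subadditive utilities is $\Theta(\log n)$. Finally, we prove Balkanski and Singer's local fairness conjecture for submodular utilities and disjoint groups, and refute it for overlapping groups.

## 1 Introduction

A buyer who purchases from many agents is often expected to pay them according to what they contribute. Balkanski and Singer [2] formalized this requirement. The buyer selects some agents and splits her budget among them in proportion to their Shapley values. The selection is *feasible* if every payment covers the cost of its recipient. The *price of fairness* is the worst-case ratio between the value of the optimal unfair solution, which only reimburses costs, and that of the best feasible solution.

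For submodular utilities this price is exactly three [2]. Many utilities are not submodular, however: a project may need several different inputs, and a conversion may need several ads. Even for subadditive utilities, the best bound in [2] is the number of agents $n$. This leaves the basic question of the framework open.

*For which utility functions is fair attribution affordable, and what determines its price?*

### 1.1 Fair lotteries

**Example: two complements.** The following instance from [2] shows that the deterministic price is infinite in general. Two agents have value one together and zero apart. Their costs are one and zero, and the budget is one. If both are selected then each is paid $1/2$, which does not cover the first agent's cost. So no feasible set has positive value.

Balkanski and Singer also define a randomized model. Agents are selected independently, the budget is split in proportion to expected Shapley values, and payments must cover expected costs. We call such a solution a *lottery*. In the example, select the free agent always and the costly agent with probability $1/2$. Each is paid $1/2$, the expected costs are covered, and the expected value is $1/2$.

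**The profile of a solution.** The lottery helps because the optimal solution keeps some value under random deletions. Let $h(u)$ be the expected value obtained by keeping each agent of the optimal solution independently with probability $u$. We call $h$ the *profile* of that solution, and define

$$v(h)=\sup_{0<t<1/2}\ \frac{1}{\ln(1/t)}\int_t^{1/2}\frac{h(u)}{u}\,du .$$

### 1.2 Main Results

Our main theorem assumes nothing about the utility except monotonicity. It also allows the agents to be divided into groups, each with its own budget.

**Theorem 1.** *(a) For every monotone utility and any number of budgets over disjoint groups, there is a feasible lottery of value at least $v(h)$, where $h$ is the profile of an optimal unfair solution.*

*(b) Let $h$ be any continuous nondecreasing function on $[0,1]$ with $h(0)=0$, and let $\epsilon>0$. There is a monotone single-budget instance with profile at least $h-\epsilon$ in which every feasible lottery has value at most $2v(h)+\epsilon$. If $h$ is convex, this bound improves to $v(h)+\epsilon$.*

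In particular, for every $t<1/2$ a feasible lottery obtains

$$\Big(1-\frac{\ln 2}{\ln(1/t)}\Big)\,h(t).\tag{1}$$

For instance, it obtains half the value of a random quarter of the optimum. No constant fraction of $h(1/2)$ can be guaranteed, because $h(u)=(2u)^k$ has $h(1/2)=1$ and $v(h)\le 1/(k\ln 2)$.

Given the unfair solution, the lottery can be found in polynomial time up to a small additive loss. In smooth large markets with finitely many types of agents, deterministic solutions achieve the same guarantee asymptotically.

**A characterization.** Call a class of monotone utilities *closed* if it is closed under restricting to a subset of the agents, renaming agents into a possibly larger ground set, and averaging. The usual classes, including the monotone submodular, XOS and subadditive functions, are closed. Let $\kappa,\omega\in[1,\infty]$ be the least numbers such that, for all $f$ in the class and all $i\in S$,

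$$f(S)\le\kappa\cdot\mathbb E[f(\text{a uniformly random subset of }S)],\qquad f(S)\le\omega\cdot\max\{f(S\setminus i),f(i)\}.$$

**Theorem 2.** *Consider a closed class of monotone utilities.*

*(a) Its price of fairness for lotteries lies between $\kappa$ and $2\kappa^2$, with one budget or with any number of disjoint budgets.*

*(b) With one budget, its deterministic price of fairness is finite if and only if both $\kappa$ and $\omega$ are finite.*

Thus there are only two obstacles to deterministic fairness: unbounded returns to scale, and an indispensable agent who is nearly worthless alone. Lotteries remove the second obstacle and not the first.

**The questions of Balkanski and Singer.** Their submodular theorem does not need monotonicity, and they ask what happens for general subadditive utilities. By Theorem 2 the price is constant in the monotone case. Without monotonicity it is not.

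**Theorem 3.** *For nonnegative subadditive utilities on $n$ agents, not necessarily monotone, the price of fairness is $\Theta(\log n)$. This holds for deterministic solutions with one budget, and for lotteries with any number of disjoint budgets.*

They also conjecture that their submodular guarantees survive with several budgets, even if the utility does not decompose over the groups or the groups overlap.

**Theorem 4.** *For submodular utilities and any number of budgets over disjoint groups, the price of fairness is three for deterministic solutions and two for lotteries. With overlapping groups, the deterministic price can be $n$ even for additive utilities.*

### 1.3 Paper organization

Section 2 defines the model. Section 3 shows that feasibility is the first-order condition of a maximization problem. Section 4 proves Theorem 1, and Section 5 treats two special cases. Section 6 proves Theorem 2, Section 7 proves Theorems 3 and 4, and Section 8 lists open questions.

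### 1.4 Related work

The model, its randomized version and local fairness are due to Balkanski and Singer [2]. Our deterministic arguments follow their SIEVE mechanism in removing agents one at a time. We know of no earlier guarantee in their model beyond submodular utilities, apart from the ratio $n$. Budget feasible mechanism design [12, 3] has the same benchmark, but asks for truthfulness instead of fairness.

We rely on the potential of Hart and Mas-Colell [8] and on Owen's multilinear extension [10]. The potential has a known analogue for Aumann–Shapley prices [9], and attribution for multilinear functions is studied in [13]. Maximizing the potential minus a linear term is a familiar step in cost sharing, for example in the mechanism of Dobzinski and Ovadia [5]. That step compares Shapley values with costs at a fixed exchange rate. Here each group's exchange rate depends on the solution, and this is the difficulty we address.

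The closest recent work is by Anagnostides et al. [1], who study voluntary participation under budget-sharing rules. For monotone submodular utilities and marginal-contribution payments they use the ordinal potential $f(S)\prod_{i\in S}(1-c_i/B)$. They also show that Shapley payments need not admit a pure equilibrium. We too discount by cost, but we apply the discount to selection probabilities, and we do not impose equilibrium conditions on unselected agents.

## 2 Preliminaries

**Setup.** The agents are $N=\{1,\dots,n\}$, and the utility is $f:2^N\to\mathbb R_+$ with $f(\emptyset)=0$. The agents are partitioned into groups $G_1,\dots,G_m$. The single-budget model is the case $m=1$. We scale costs so that every group has budget one, and assume $c_i\in[0,1]$.

Write $C_j(x)=\sum_{i\in G_j}c_ix_i$, and identify sets with their indicator vectors. An optimal unfair solution $S^*$ maximizes $f$ subject to $C_j(S^*)\le 1$ for all $j$. We write $y$ for its indicator vector. Whenever an agent $i$ and a group $j$ appear in one formula, $j$ is the group of $i$.

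**Lotteries.** A lottery $x\in[0,1]^n$ selects a random set $R(x)$ that contains each $i$ independently with probability $x_i$. Its value is $F(x)=\mathbb E f(R(x))$, so the profile is $h(u)=F(uy)$. Deterministic solutions are the lotteries in $\{0,1\}^n$.

**Shapley fairness.** Let $\phi_i(S)$ be the Shapley value [11] of $i$ in the restriction of $f$ to $S$, with $\phi_i(S)=0$ for $i\notin S$. Put

$$\Phi_i(x)=\mathbb E\,\phi_i(R(x)),\qquad V_j(x)=\sum_{i\in G_j}\Phi_i(x).$$

Agent $i$ is paid $\Phi_i(x)/V_j(x)$, and a group from which nobody can be selected spends nothing. The lottery is *feasible* if every $i$ with $x_i>0$ has $V_j(x)>0$ and

$$\Phi_i(x)\ \ge\ c_i\,x_i\,V_j(x).\tag{2}$$

**The potential.** Define

$$P(x)=\int_0^1\frac{F(tx)}{t}\,dt .$$

The following identities are classical [8, 10].

**Lemma 1.** *$P$ is multilinear, $\partial_iP(x)=\int_0^1\partial_iF(tx)\,dt$, $\Phi_i(x)=x_i\,\partial_iP(x)$, and $\sum_jV_j(x)=F(x)$. In particular, $\phi_i(S)=P(S)-P(S\setminus i)$ for $i\in S$.*

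*Proof.* Write $F(x)=\sum_{T\ne\emptyset}\hat f(T)\prod_{k\in T}x_k$. Then $P(x)=\sum_{T\neq\emptyset}\frac{\hat f(T)}{|T|}\prod_{k\in T}x_k$ and $\phi_i(S)=\sum_{T:\,i\in T\subseteq S}\hat f(T)/|T|$. Each identity holds term by term. ∎

So (2) says that the *surplus*

$$s_i(x)=\partial_iP(x)-c_iV_j(x)$$

is nonnegative on the support of $x$. For monotone utilities, the extra condition $V_j>0$ comes for free.

**Lemma 2.** *Suppose $f$ is monotone on subsets of the support of $x$, and $x$ satisfies (2). Then some feasible lottery has the same value, and it is deterministic if $x$ is.*

*Proof.* If $V_j(x)=0$, then $\phi_i(\operatorname{supp}x)=0$ for every $i\in G_j$. All marginal contributions of such an agent within the support therefore vanish. Deleting these agents changes neither the value nor anyone else's Shapley value. ∎

## 3 Fairness as an Optimality Condition

The surplus of an agent compares her effect on the potential with $c_iV_j$. By Lemma 1, $V_j$ is the rate at which the potential grows when all probabilities in group $j$ are scaled up together. This suggests that we make the members of a group pay for their costs through lower selection probabilities. For $z\ge 0$, define the *rationed* lottery $X(z)$ by

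$$X(z)_i=\frac{z_i}{1+C_j(z)} .$$

For $i\in G_j$ and $k\in G_j$ we have $\partial X_k/\partial z_i=(\mathbf 1[k=i]-c_iX_k)/(1+C_j(z))$. The other coordinates of $X$ do not depend on $z_i$. Hence, for any $C^1$ function $\Pi$ and $x=X(z)$,

$$\frac{\partial}{\partial z_i}\,\Pi(X(z))=\frac{\partial_i\Pi(x)-c_iM_j}{1+C_j(z)},\qquad M_j=\sum_{k\in G_j}x_k\,\partial_k\Pi(x).\tag{3}$$

For $\Pi=P$, the numerator is exactly the surplus $s_i(x)$.

**Lemma 3.** *Let $\Pi$ be $C^1$, let $z$ maximize $\Pi(X(z))$ over $0\le z\le y$, and let $x=X(z)$. Then $x\le y$ and $\Pi(x)\ge\Pi(y/2)$. Moreover, $M_j\ge0$ for all $j$, and $\partial_i\Pi(x)\ge c_iM_j$ whenever $x_i>0$.*

*Proof.* Clearly $x\le z\le y$. The point $z'$ with $z'_i=y_i/(2-C_j(y))$ lies in the box because $C_j(y)\le1$, and it satisfies $X(z')=y/2$. This gives $\Pi(x)\ge\Pi(y/2)$.

If $z_i>0$, then $z_i$ can be decreased, so the derivative (3) is nonnegative. Multiplying these inequalities by $x_i$ and summing over $G_j$ gives $M_j\ge C_j(x)M_j$. Since $C_j(x)<1$, we get $M_j\ge 0$. ∎

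## 4 Fair Optimization

### 4.1 The main result: a guarantee for every monotone utility

Lemma 3 produces a lottery with large potential. This does not by itself imply large value, since the potential can be carried by very small subsamples. But our lottery is dominated by $y$, so its small subsamples are no better than those of $y$.

**Lemma 4.** *Let $F$ be any nondecreasing $C^1$ function on a unit cube with $F(0)=0$. Define $P$ and $h$ from $F$ as above. If $0\le x\le y$ and $P(x)\ge P(y/2)-\Delta$ with $\Delta\ge0$, then $F(x)\ge v(h)-\Delta/\ln2$.*

*Proof.* Fix $t<1/2$. Use $F(ux)\le h(u)$ for $u\le t$, and $F(ux)\le F(x)$ for $u>t$. Then

$$\int_0^{1/2}\frac{h(u)}u\,du-\Delta=P(y/2)-\Delta\le P(x)\le\int_0^t\frac{h(u)}u\,du+F(x)\ln\frac1t .$$

Rearrange and take the supremum over $t$. ∎

*Proof of Theorem 1(a).* Apply Lemma 3 with $\Pi=P$, so that $M_j=V_j(x)$. The resulting lottery satisfies (2), and Lemma 4 gives $F(x)\ge v(h)$. Lemma 2 makes it feasible. ∎

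Bound (1) follows because $h(u)\ge h(t)$ for $u\ge t$.

### 4.2 The lower bound

**Markets with many small agents.** The hard instances have two types of agents. We describe the limit for $d$ types, which we also need later.

Let $U_r\to U$ in $C^1([0,1]^d)$, with $U_r(0)=0$. Take $r$ agents of each type. Let $\bar x\in[0,1]^d$ list the averages of $x$ over the types, and let the utility be $f_r(S)=U_r(\bar S)$. Write $F_r$ and $P_r$ for its extension and potential, and put $P_U(w)=\int_0^1U(tw)\,dt/t$.

**Lemma 5.** *As $r\to\infty$, uniformly over lotteries $x$ and agents $i$ of type $\ell$,*

$$F_r(x)=U(\bar x)+o(1),\qquad r\,\partial_iP_r(x)=\partial_\ell P_U(\bar x)+o(1).$$

*Proof.* The vector of type fractions of $R(x)$ has mean $\bar x$, and each coordinate has variance at most $1/r$. Uniform continuity gives the first claim.

By the mean value theorem, $r\,\partial_iF_r(x)$ is the expectation of $\partial_\ell U_r$ at a point within $1/r$ of that vector. So it equals $\partial_\ell U(\bar x)+o(1)$. Apply this at $tx$ and integrate over $t$. ∎

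**Lemma 6.** *Let $d=2$ and let each $f_r$ be monotone. Suppose there is one budget, the first type is free, and each agent of the second type costs $1/r$. Then the set of all agents is an optimal unfair solution, and its profile tends uniformly to $U(u,u)$. Every feasible lottery has value at most*

$$\max\{\,U(p,q):\ q=0\ \text{ or }\ \partial_qP_U(p,q)\ge U(p,q)\,\}+o(1).$$

*Proof.* The total cost is one, and the profile converges by Lemma 5. Take feasible lotteries $x^r$ and a subsequence along which $\bar x^r\to(p,q)$. If $q>0$, then for large $r$ some costly agent $i$ has $x_i^r>0$. Feasibility gives $r\,\partial_iP_r(x^r)\ge F_r(x^r)$. Pass to the limit using Lemma 5. ∎

**The construction.** We need a utility that is large on the diagonal, and that underpays the costly type wherever it exceeds one. For $h$ as in Theorem 1(b), define

$$g(u)=\max_{\tau\le u}\,(1-\tau)h(\tau),\qquad \bar h(u)=\frac{g(u)}{1-u}\ \ge\ h(u)\quad(u<1).$$

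**Lemma 7.** *Suppose $v(\bar h)<1$ and let $\epsilon>0$. There is a nonnegative, nondecreasing $U\in C^1([0,1]^2)$ with $U(0,0)=0$ such that:*

1. *$U(u,u)\ge h(u)-\epsilon$ for all $u$;*
2. *$U(p,0)\le1$ for all $p$;*
3. *$\partial_qP_U(p,q)<U(p,q)$ whenever $q>0$ and $U(p,q)>0$.*

*Proof.* **Step 1: two auxiliary functions.** Let $a(\tau)=\min\{\tau,(1-g(\tau))^+\}$. For $u\in[0,1)$ put

$$A(u)=\int_0^u\frac{a(\tau)}{\tau(1-\tau)}\,d\tau,\qquad D(u)=\int_0^u\frac{(g(\tau)-1)^+}{\tau(1-\tau)}\,d\tau .$$

Near zero we have $a(\tau)=\tau$ and $g(\tau)<1$, so both functions are $C^1$ and nondecreasing. Since $a-(g-1)^+=\tau-(g-1+\tau)^+$,

$$A(\tfrac12)-D(\tfrac12)=\ln2-\int_0^{1/2}\frac{(\bar h(\tau)-1)^+}{\tau}\,d\tau .$$

This quantity is positive. To see this, let $t>0$ be the largest point of $[0,\frac12]$ with $\bar h(t)\le1$. If $t=\frac12$, the integral is zero. Otherwise $\bar h$ is nondecreasing and $v(\bar h)<1$, so the integral equals

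$$\int_t^{1/2}\frac{\bar h(\tau)}{\tau}\,d\tau-\ln\frac1{2t}<\ln\frac1t-\ln\frac1{2t}=\ln2 .$$

Fix $0<\delta<A(\frac12)-D(\frac12)$. Fix also a convex $C^1$ function $\chi$ with $\chi=0$ on $(-\infty,-\delta]$ and $\chi'=1$ on $[0,\infty)$.

**Step 2: a potential and its utility.** For $p\in[0,1]$ and $q\in[0,1)$ define

$$u=\frac{p}{1+p-q},\qquad \sigma=A(q)+D(u)-A(\tfrac12),\qquad \psi=\chi'(\sigma)\in[0,1],$$

$$Q(p,q)=\ln\frac1{1-q}-A(q)+\chi(\sigma).$$

Let $\mathcal E=p\,\partial_p+q\,\partial_q$ and $W=1+\mathcal EQ$. Direct differentiation gives $\mathcal Eu=\partial_qu=u(1-u)/(1-q)$. Therefore

$$W=\frac{1}{1-q}-(1-\psi)\,qA'(q)+\psi\,\frac{(g(u)-1)^+}{1-q},$$

$$\partial_qQ=W-(1-\psi)(1-q)A'(q)\ \le\ W.\tag{4}$$

We can rewrite $W=(1-\psi)W_1+\psi W_2$, where

$$W_1=\frac{1-a(q)}{1-q}=\max\Big\{1,\frac{\min\{g(q),1\}}{1-q}\Big\},\qquad W_2=\frac{\max\{g(u),1\}}{1-q}.$$

The functions $u,\psi,W_1,W_2$ are continuous and nondecreasing in both variables, and $W_2\ge W_1\geq 1$. Hence $W$ is continuous, nondecreasing and at least one.

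**Step 3: the axis and the diagonal.** We have $u\le1/(2-q)$. So for all sufficiently small $q$, uniformly in $p$, we get $\sigma<-\delta$ and $A(q)=\ln\frac1{1-q}$. Thus there is $q_0>0$ such that $Q=0$ and $W=1$ whenever $q\le q_0$.

At $p=q=\tau$ we have $u=\tau$. If $g(\tau)\le1$, then $W\ge W_1\ge\bar h(\tau)$. If $g(\tau)>1$, then $a$ vanishes on $[\tau,1)$, so $A(\tau)\ge A(\frac12)$. In that case $\psi=1$ and $W=\bar h(\tau)$. Hence $W(\tau,\tau)\ge h(\tau)$ in both cases.

**Step 4: smoothing.** Let $\eta>0$ be small. Let $\xi,\xi'$ be independent, with a smooth density supported in $[1-2\eta,1-\eta]$. On $[0,1]^2$ put

$$\tilde W(p,q)=\mathbb E\,W(\xi p,\xi'q),\qquad \tilde Q(p,q)=\mathbb E\,Q(\xi p,\xi'q).$$

The function $\tilde W$ is nondecreasing, smooth for $p,q>0$, and equal to one for $q\le q_0$. Let $\beta$ be a nondecreasing $C^1$ function that is zero on $[0,\eta]$ and one on $[2\eta,1]$. Set $U(p,q)=\beta(p)\tilde W(p,q)$.

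Then $U$ is $C^1$ and nondecreasing, $U(0,0)=0$, and property 2 holds. Also $U(u,u)\ge\beta(u)\,h((1-2\eta)u)$, which gives property 1 for small $\eta$.

For property 3, take $p,q>0$. We have $\mathcal E\tilde Q=\tilde W-1$, and $\tilde Q$ vanishes near the origin. So $\tilde Q(p,q)=\int_0^1(\tilde W(tp,tq)-1)\,dt/t$, where the integrand vanishes for $t\le q_0$. Differentiating, and then using (4) and $\xi'\le1-\eta$,

$$\int_0^1(\partial_q\tilde W)(tp,tq)\,dt=\partial_q\tilde Q(p,q)\le(1-\eta)\,\tilde W(p,q).$$

Finally, $\beta(tp)\le\beta(p)$ and $\partial_q\tilde W\ge0$. Hence $\partial_qP_U\le(1-\eta)U$. ∎

*Proof of Theorem 1(b).* Apply Lemma 7 to $h/\lambda$ for any $\lambda>v(\bar h)$, and multiply the resulting $U$ by $\lambda$. By Lemma 6 with $U_r=U$, we obtain instances with profile at least $h-\epsilon$ in which every feasible lottery has value at most $v(\bar h)+\epsilon$.

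On $[0,\frac12]$ we have $\bar h\le2h$, so $v(\bar h)\le2v(h)$. If $h$ is convex, then $h(u)/u$ is nondecreasing, and so $(1-u)h(u)$ is nondecreasing on $[0,\frac12]$. Then $\bar h=h$ on that interval, and $v(\bar h)=v(h)$. ∎

### 4.3 Computation

We do not need a global maximizer in Lemma 3. It suffices to start from $y$ and move downward without losing much potential.

> **Algorithm 1: RATION**
>
> **Input:** a set $S^*$ within the budgets, and $\epsilon\in(0,1)$
>
> $K\leftarrow f(S^*)$, $\ \gamma\leftarrow\epsilon/(8n)$, $\ \delta\leftarrow1/\lceil6n^3/\epsilon\rceil$, $\ z\leftarrow y$
>
> **while** some $i$ with $z_i>0$ has an estimated surplus $s_i(X(z))$ of at most $\gamma K$ **do** $z_i\leftarrow z_i-\delta$
>
> **return** $X(z)$

**Theorem 5.** *Let $f$ be monotone and given by a value oracle, and let $S^*$ be a given set within the budgets, with profile $h$. In time polynomial in $n$ and $1/\epsilon$, RATION returns with high probability a feasible lottery of value at least $v(h)-\epsilon f(S^*)$.*

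*Proof.* Assume $K>0$, as the other case is trivial. By Lemma 1, $\partial_iP(x)$ is the mean of $f(R\cup i)-f(R\setminus i)\in[0,K]$, where $R=R(tx)$ and $t$ is uniform in $[0,1]$. There are at most $n/\delta$ iterations. By Hoeffding's inequality, polynomially many samples make all surplus estimates accurate to within $\gamma K$ with high probability. The output then has positive surplus on its support, so it is feasible.

Let $\Psi(z)=P(X(z))$. Initially $\Psi\ge P(y/2)$, by monotonicity. The first and second partial derivatives of $P$ are bounded by $K$ in absolute value. The first and second derivatives of $X$ in $z_i$ have $\ell_1$ norms at most $n$ and $2n$. Hence $|\partial_i^2\Psi|\le3n^2K$.

By (3), each step lowers $\Psi$ by at most $2\gamma K\delta+\frac32n^2K\delta^2$. The total loss is at most $\epsilon K/2$, and Lemma 4 applies. ∎

The algorithm outputs the selection probabilities. As in [2], the payments themselves must in general be estimated by sampling.

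## 5 Special Cases

### 5.1 Bounded complementarity

A utility is MPH-$k$ [7] if it is a maximum of functions of the form $\sum_{T\subseteq S,\,1\le|T|\le k}w_T$ with $w_T\ge0$. The case $k=1$ is XOS. Let $\alpha_k>1$ solve $\alpha=2^k(1+\ln\alpha)$. Then $\alpha_1<5.36$ and $\alpha_k=O(k2^k)$.

**Corollary 1.** *For MPH-$k$ utilities and any number of disjoint budgets, the price of fairness for lotteries lies between $2^k$ and $\alpha_k$.*

*Proof.* The function attaining the maximum at $S^*$ shows that $h(u)\ge u^kf(S^*)$. Take $t^k=1/\alpha_k$ in the definition of $v$. This gives

$$v(u^k)\ge\frac{2^{-k}-1/\alpha_k}{\ln\alpha_k}=\frac1{\alpha_k}.$$

The class is closed, and a single hyperedge of size $k$ shows that $\kappa\ge2^k$. So the lower bound follows from Theorem 2(a). ∎

### 5.2 Large markets

In smooth markets with many agents of each type, randomization is unnecessary. Fix a nondecreasing $U\in C^1([0,1]^d)$ with $U(0)=0$, and let $f_r(S)=U(\bar S)$. Each type $\ell$ belongs to one group, and each of its $r$ agents costs $c_\ell/r$. Fix type fractions $y\in[0,1]^d$ that respect the budgets, and let $h(u)=U(uy)$.

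**Theorem 6.** *As $r\to\infty$, these markets have feasible deterministic solutions of value at least $v(h)-o(1)$.*

*Proof.* Treat types as agents in the definition of $X$. For $\gamma>0$, maximize $P_U(X(z))-\gamma\sum_\ell z_\ell$ over $0\le z\le y$, and let $x=X(z)$. By (3), every type with $x_\ell>0$ satisfies

$$\partial_\ell P_U(x)-c_\ell\sum_{k\in G_j}x_k\,\partial_kP_U(x)\ge\gamma .$$

Also $P_U(x)\ge P_U(y/2)-\gamma d$, so Lemma 4 gives $U(x)\ge v(h)-\gamma d/\ln2$.

Select $\lfloor rx_\ell\rfloor$ agents of each type $\ell$. By Lemma 5, each selected agent has surplus at least $(\gamma-o(1))/r$, and the value tends to $U(x)$. Since $\gamma$ was arbitrary, the theorem follows. ∎

The instances of Theorem 1(b) have this form, so the same lower bound applies here.

## 6 Classes with a Bounded Price of Fairness

Fix a closed class. Formally, if $f$ is in the class and $\pi$ is an injection from a set $S$ of its agents into any finite set, then $T\mapsto f(\pi^{-1}(T))$ is in the class. So is any average of members with a common ground set.

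Applying the definition of $\kappa$ repeatedly shows that keeping each agent of $S$ with probability $2^{-k}$ has expected value at least $\kappa^{-k}f(S)$.

**Lemma 8.** *With one budget, the price of fairness is at least $\kappa$, even for lotteries and arbitrarily small costs.*

*Proof.* Take $f$ in the class and a set $S$ with $f(S)>0$. Write its profile as $h(u)=\sum_{k\ge1}b_ku^k$. Let $f_r$ be the average of $f(\pi^{-1}(\cdot))$ over all injections $\pi$ of $S$ into a set of $2r$ agents. Then $f_r$ is in the class, and the full set has value $f(S)$. Expanding $f$ as in Lemma 1 gives

$$f_r(T)=\sum_kb_k\,\frac{|T|(|T|-1)\cdots(|T|-k+1)}{2r(2r-1)\cdots(2r-k+1)} .$$

Split the agents into two types of size $r$. Lemma 6 applies with $U(p,q)=h(w)$, where $w=(p+q)/2$, and here $\partial_qP_U=h(w)/(2w)$. Each of the two conditions in that lemma forces $w\le\frac12$ or $h(w)=0$. So feasible lotteries have value at most $h(\frac12)+o(1)$. Take the supremum of $f(S)/h(\frac12)$ over $f$ and $S$. ∎

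**Lemma 9.** *With one budget, the deterministic price of fairness is at least $\omega$.*

*Proof.* Restrict $f$ to $S$, give agent $i$ cost one, and make the others free. A feasible set $T$ containing $i$ has $\phi_i(T)=f(T)$. Its other members have Shapley value zero, so by monotonicity they are dummies and $f(T)=f(i)$. Every other set has value at most $f(S\setminus i)$. ∎

For the converse, write $c(T)=\sum_{i\in T}c_i$.

**Lemma 10.** *Suppose there is one budget and $\kappa<\infty$. Let $k=\lceil\log_2(16\kappa)\rceil$ and $\theta=\kappa^{-k-1}/4$. If $c(S_0)\le1$ and every agent of $S_0$ costs at most $\theta$, then some feasible set has value at least $\theta f(S_0)$.*

*Proof.* Let $R$ keep each agent of $S_0$ with probability $2^{-k}$. Its cost has mean at most $1/(16\kappa)$ and variance at most $\theta/(16\kappa)$. By Chebyshev's inequality,

$$\Pr[c(R)>1/(4\kappa)]\le2\kappa\theta=\kappa^{-k}/2 .$$

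We have $\mathbb Ef(R)\ge\kappa^{-k}f(S_0)$ and $f(R)\le f(S_0)$. So some $T\subseteq S_0$ has $c(T)\le1/(4\kappa)$ and $f(T)\ge2\kappa\theta f(S_0)$.

Starting from $T$, remove agents that violate (2), one at a time, until none is left. Call the result $S$. By Lemma 1, removing $i$ lowers the potential by less than $c_if(T)$. Also $F(tT)\ge F(tS)$ for all $t$. Therefore

$$\frac{f(T)}{4\kappa}\ge P(T)-P(S)\ge\int_{1/2}^1\frac{F(tT)-F(tS)}t\,dt\ge\ln2\,\Big(\frac{f(T)}\kappa-f(S)\Big).$$

It follows that $f(S)\ge f(T)/(2\kappa)\ge\theta f(S_0)$. Apply Lemma 2. ∎

*Proof of Theorem 2.* Part (a) follows from Lemma 8 and from (1) with $t=\frac14$. In part (b), necessity follows from Lemmas 8 and 9.

For sufficiency, at most $1/\theta$ agents of $S^*$ cost more than $\theta$. Remove them one at a time to obtain a set $S_0$. Then

$$f(S^*)\le\omega^{1/\theta}\max\{f(S_0),\max_if(i)\}.$$

Singletons of positive value are feasible. By Lemma 10, the price is at most $\omega^{1/\theta}/\theta$. ∎

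For example, the monotone utilities with $f(S\cup T)\le K(f(S)+f(T))$ form a closed class with $\kappa,\omega\le2K$. For $k\ge2$, the class MPH-$k$ has finite $\kappa$ and infinite $\omega$. Lemma 10 shows that its deterministic price is nevertheless bounded once individual costs are small enough.

## 7 Extensions

### 7.1 Non-monotone utilities

Without monotonicity Lemma 4 fails. We can still convert potential into value by adding a logarithmic penalty.

**Lemma 11.** *For every nonnegative $f$ and any number of disjoint budgets, some feasible lottery has value at least $P(y/2)/(2+2\ln(1+2n^2))$.*

*Proof.* Let $\lambda=P(y/2)/(1+\ln(1+2n^2))$, and assume $\lambda>0$. Put $w_i=c_i+1/n$ and $\eta=1/(2n)$. Apply Lemma 3 to

$$\Pi(x)=P(x)-\lambda\ln(\eta+w\cdot x),$$

and write $\lambda'=\lambda/(\eta+w\cdot x)$. Then

$$\partial_iP=\partial_i\Pi+\lambda'w_i,\qquad V_j=M_j+\lambda'\sum_{k\in G_j}w_kx_k .$$

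Since $x=X(z)$ with $z\le y$, the last sum is at most $(C_j(z)+1)/(1+C_j(z))=1$. So $x_i>0$ implies $V_j>0$ and $\partial_iP\ge c_i(M_j+\lambda')\ge c_iV_j$. Hence $x$ is feasible, and $F(x)\ge\lambda'\,w\cdot x$.

If $w\cdot x\ge\eta$, this gives $F(x)\ge\lambda/2$. Otherwise $\sum_ix_i<\frac12$, so $\prod_i(1-x_i)\ge\frac12$. Every nonempty set is then at most $2t$ times as likely under $tx$ as under $x$, and so $P(x)\le2F(x)$. On the other hand, $\Pi(x)\ge\Pi(y/2)$ and $w\cdot y/2\le n$ give

$$P(x)\ge P(y/2)-\lambda\ln(1+2n^2)=\lambda .$$

Again $F(x)\ge\lambda/2$. ∎

For subadditive $f$ we use the standard inequality $F(tS)+F((1-t)S)\ge f(S)$, as in [6]. It implies

$$P(S)\ge\int_0^1F(tS)\,dt\ge f(S)/2 .\tag{5}$$

By multilinearity, $P(y/2)\ge F(y/2)/2\ge f(S^*)/4$. So Lemma 11 gives the ratio $O(\log n)$ for lotteries. For deterministic solutions we use a discrete version of the penalty. Let $H_k$ be the $k$-th harmonic number, with $H_0=0$.

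**Lemma 12.** *For subadditive $f$ and one budget, the deterministic price of fairness is at most $32H_n+3$.*

*Proof.* Let $T$ maximize $f$ among sets of cost at most $\frac14$, and put $\lambda=f(T)$. Lay out the costs of $S^*$ as consecutive intervals in $[0,1]$ and cut at the quarters. This splits $S^*$ into four sets of cost at most $\frac14$ and at most three singletons. So $f(S^*)\le4\lambda+3\max_if(i)$.

Assume $\lambda>0$ and put $\mu=\lambda/(8H_n)$. Let $S\subseteq T$ maximize $P(S)-\lambda c(S)-\mu H_{|S|}$. By (5) this objective is positive at $T$, so $S\ne\emptyset$. Comparing $S$ with $S\setminus i$ gives

$$\phi_i(S)\ge\lambda c_i+\mu/|S|\qquad\text{for all }i\in S.$$

Summing over $i$ gives $f(S)\ge\mu$. The choice of $T$ gives $f(S)\le\lambda$, so $S$ is feasible. Take the better of $S$ and the best singleton. ∎

The matching instance rewards both quantity and average quality.

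**Lemma 13.** *For large $n$ there is a subadditive single-budget instance in which every feasible lottery loses a factor of at least $(\ln n)/24$.*

*Proof.* All costs are zero. For nonempty $S\subseteq\{1,\dots,n\}$ let

$$f(S)=\frac{\ln n}8\,|S|+\frac1{|S|}\sum_{i\in S}i .$$

Both terms are subadditive, and $f(N)\ge n\ln n/8$.

Let $|S|=k$, let $i$ be the smallest element of $S$, and consider the second term. If $i$ comes first in a random order, she contributes $i$. In position $\ell\ge2$ she contributes $(i-b)/\ell$ in expectation, where $b\ge i+k/2$ is the average of the other elements. Hence

$$\phi_i(S)\le\frac{\ln n}8+\frac nk-\frac{H_k-1}2 .$$

This is at most $-(\frac14-o(1))\ln n$ when $k\ge8n/\ln n$, and it is always at most $n+\ln n$.

Suppose $\sum_kx_k\ge16n/\ln n$, and let $i$ be the smallest agent in the support of $x$. By a Chernoff bound, $|R(x)|\ge8n/\ln n$ except with probability $e^{-2n/\ln n}$. So $\Phi_i(x)=x_i\,\mathbb E\,\phi_i(R(x)\cup i)<0$, and $x$ is infeasible. Every feasible lottery therefore has value at most $2n+n=3n$. ∎

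Lemmas 11–13 prove Theorem 3.

### 7.2 Local fairness

Let $f$ be submodular. Optimality of $S^*$ and submodularity make $f$ monotone on subsets of $S^*$, so Lemma 2 applies there.

We use two standard facts [4]: each $\partial_iF$ is nonincreasing, and $F$ is concave along nonnegative directions. By Lemma 1, it follows that $\phi_i(S)\ge f(S)-f(S\setminus i)$, and that removing an agent can only increase the Shapley values of the others.

**Lemma 14.** *For submodular $f$ and disjoint groups, some feasible set has value at least $f(S^*)/3$.*

*Proof.* Start from $S^*$. While some group contains an agent violating (2), remove from that group the agent of positive cost with the smallest ratio of Shapley value to cost. Let $S$ be the final set.

Consider a group $j$ that lost an agent. Let $i$ be the last agent it lost, and let $S'$ be the set just before that removal. Then $\rho=\phi_i(S')/c_i<V_j(S')$. Suppose $k\in G_j$ was removed earlier, from a set $S''\supseteq S'$. Her removal lowered $f$ by at most

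$$\phi_k(S'')\le c_k\,\phi_i(S'')/c_i\le c_k\rho .$$

These earlier agents have total cost at most $1-c_i$. Together, their removals lowered $f$ by at most

$$(1-c_i)\rho=\rho-\phi_i(S')<V_j(S')-\phi_i(S')\le V_j(S).$$

The last step holds because the other members of $S'\cap G_j$ survive and their Shapley values only grow. Summed over all groups, these losses are at most $f(S)$.

Let $L$ consist of the last agent removed from each group. Removing a member of $L$ loses at most her marginal contribution to the members of $L$ that are removed later. These contributions telescope to $f(L)$. Hence

$$f(S^*)\le2f(S)+f(L).$$

The set $S$ satisfies (2) by construction. So does $L$, because it has at most one agent per group. Apply Lemma 2 to the better of the two. ∎

**Lemma 15.** *For submodular $f$ and disjoint groups, the lottery of Lemma 3 with $\Pi=P$ has value at least $f(S^*)/2$.*

*Proof.* Optimality of $z$ and (3) give $(y_i-z_i)s_i(x)\le0$ for all $i$. Moreover,

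$$\sum_{i\in G_j}z_is_i(x)=(1+C_j(z))V_j-C_j(z)V_j=V_j .$$

Hence $\sum_{i\in G_j}y_i\,\partial_iP(x)\le(1+C_j(y))V_j\le2V_j$. Sum over the groups, and use $\nabla P(x)\ge\nabla F(x)$ and $y\ge x$:

$$2F(x)\ge y\cdot\nabla P(x)=F(x)+(y-x)\cdot\nabla P(x)\ge F(x)+(y-x)\cdot\nabla F(x)\ge F(y).\qquad∎$$

*Proof of Theorem 4.* The upper bounds follow from Lemmas 14 and 15, together with Lemma 2. The matching lower bounds already hold with one budget [2, Lemmas 4 and 8].

With overlapping groups, local fairness requires that each group's total payment stay within its budget, and that agents who share a group be paid in proportion to their Shapley values. We adapt the example of [2, Lemma 14], using unscaled costs. Let $f(S)=|S|$ and $c_i=i$. Take the groups $\{i\}$ with budgets $i$, and the group $N$ with budget $\sum_ii$.

The unfair solution selects everyone. In a fair solution, a selected agent $i$ must be paid exactly $i$, while the group $N$ forces equal payments. So at most one agent can be selected. ∎

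## 8 Discussion and Open Questions

For monotone utilities, the value that survives fair attribution in expectation is governed by random subsets of density just below one half. The reason is that, after rationing, individual rationality is the first-order condition for maximizing the potential.

Three questions remain. First, Theorem 1 leaves a gap of up to a factor of two for non-convex profiles. Second, the deterministic bound in Theorem 2(b) is finite but very large, and we do not know its true dependence on $\kappa$ and $\omega$. Third, with many budgets our deterministic results cover only submodular utilities and smooth large markets. We do not know whether monotone subadditive utilities have a deterministic price of fairness that is independent of the number of budgets.
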